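# Uniform Identifiability in Bivariate Matrix-valued Linear Regression (BMLR): The Minimal Design and a Phase Transition for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the BMLR model, $Y_t=A^*X_tB^*+E_t$, the predictors are $m\times q$ matrices and $A^*$ is row-stochastic. Bettache recovers every pair with $B^*\ne0$ from $T\ge mq$ noiseless observations. We ask how far $T$ can be lowered while keeping this guarantee for all pairs at once. For chosen predictors, the minimum is exactly $q+(m-1)\#q\le m+2q-2$, where $r\#s$ is the least target dimension of a nonsingular bilinear map on $\mathbb R^r\times\mathbb R^s$.

For independent standard Gaussian predictors, $2(m+q)-4$ observations suffice by a known argument that ignores the sign of $A^*$. As $m,q\to\infty$ with $q/m\to\rho\in(0,\infty)$, we prove that the benefit of non-negativity has a sharp transition at the root $\rho_*\approx0.2938$ of $(1+\rho)^{1+\rho}=2\rho^\rho$. With probability tending to one, not a single observation can be saved if $\rho>\rho_*$, and a positive fraction can be saved if $\rho<\rho_*$. We deduce minimax statements for estimating $B^*$ under noise.

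## 1 Introduction

The BMLR model of Bettache [2] links responses $Y_t\in\mathbb R^{n\times p}$ to predictors $X_t\in\mathbb R^{m\times q}$ through
$$Y_t=A^*X_tB^*+E_t,\qquad t\in[T].\tag{1}$$
The rows of $A^*\in\mathbb R_+^{n\times m}$ sum to one, $B^*\in\mathbb R^{q\times p}$, and the noise entries are independent $\mathcal N(0,\sigma^2)$.

The analysis in [2] starts from a uniform statement. If the predictors span $\mathbb R^{m\times q}$, the noiseless responses determine every pair with $B^*\neq0$ [2, Proposition 2.2]. This costs $mq$ observations. The proof uses the row sums of $A^*$ but not the signs of its entries. We study how many observations such a guarantee requires, and how many are saved by non-negativity.

### 1.1 Context

Let $a_i$ be the rows of $A$ and $b_j$ the columns of $B$, all written as column vectors. Put $\mathcal X(H)=(\operatorname{Tr}(X_t^\top H))_{t\in[T]}$. Then
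$$([AX_tB]_{ij})_{t\in[T]}=\mathcal X(a_ib_j^\top).$$
Each entry of the response thus measures a rank-one matrix with one non-negative factor. Uniform recovery depends on whether $\ker\mathcal X$ contains a nonzero difference of two such matrices. These differences form a set of the same dimension as the set of all matrices of rank at most two. A dimension count therefore cannot detect the sign constraint.

### 1.2 Related works

**Uniform low-rank recovery.** Generic measurements determine all rank-one matrices once $T\ge2(m+q)-4$ [4, 5, 11, 19]. Over $\mathbb C$ this count is necessary [5, 19]. For real $d\times d$ matrices, Xu [19] proves necessity when $d=2^k+1$ and gives a counterexample for $d=4$. In complex phase retrieval, Vinzant [16] found an injective frame below the generic count, and Li [6] constructs open sets of non-injective frames. None of these results involves a sign constraint.

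**Sign constraints.** For random linear equations, the effect of non-negativity is known exactly [3, 18]. For bilinear problems, known signs yield convex recovery of a fixed signal with an order-optimal number of measurements [1].

**Nonsingular bilinear maps.** These classical objects [13] appear in generalized phase retrieval [17]. They also arise from families of pairwise skew subspaces [8], by a mechanism close to our lower bound for chosen designs.

**Second moments.** Subag [14] proves that the number of zeros of rotation-invariant Gaussian polynomial systems concentrates. Non-negativity breaks this invariance, and our normalized second moment tends to a constant larger than one. We combine the likelihood calculus of spiked covariance models [7, 9], conditioning in the spirit of Robinson and Wormald [10], and Talagrand's argument for lower tails of partition functions [15].

### 1.3 Summary of Contributions

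**Minimal design.** Theorem 2.2 shows that the least sample size is $q+(m-1)\#q$. At that size, recovery needs only linear algebra.

**Phase transition.** Our main result, Theorem 2.4, concerns large Gaussian designs with $q/m\to\rho$. It gives the exact sample size when $\rho>\rho_*$, and a saving proportional to the dimension when $\rho<\rho_*$. For $d\times d$ predictors, Gaussian designs need exactly $4d-4$ observations with probability tending to one, whereas $3d-2$ chosen ones suffice.

**Noise.** Theorems 3.1 and 3.2 concern the minimax risk for $B^*$. The estimator of [2] is exactly minimax under orthogonal designs, but other designs of the same total energy remove the factor $m$ from its risk.

## 2 Analysis at the population level

Throughout, $m,q\ge2$, the sizes $n,p\ge1$ are arbitrary, and $N=m+q$. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones.

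Let $\Theta$ be the set of pairs $(A,B)$ with $A$ row-stochastic and $B\ne0$. A design is *identifying* if $(A,B)\mapsto(AX_tB)_{t\in[T]}$ is injective on $\Theta$. Define
$$\mathcal K=\{av^\top+ub^\top:\ a\in\mathbb R^m_+,\ u\in\mathbb R^m,\ v,b\in\mathbb R^q\}.$$
Let $\mathcal K^\circ$ be the subset obtained when all entries of $a$ are strictly positive.

**Lemma 2.1.**

(i) If $\ker\mathcal X\cap\mathcal K=\{0\}$, the design is identifying.

(ii) If $\ker\mathcal X$ contains a nonzero $H\in\mathcal K^\circ$, two distinct pairs $(A,B),(A',B')\in\Theta$ have the same noiseless responses. If $H$ has rank two, they can be chosen with $B\ne B'$.

A bilinear map $f:\mathbb R^r\times\mathbb R^s\to\mathbb R^k$ is *nonsingular* if $f(u,b)=0$ forces $u=0$ or $b=0$. The least possible $k$ is denoted by $r\#s$.

**Theorem 2.2.** An identifying design of size $T$ exists if and only if
$$T\ge T_{\min}:=q+(m-1)\#q.$$

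**Remark 2.3.** Polynomial multiplication gives $r\#s\le r+s-1$. By the Hopf–Stiefel theorem, equality holds when $\binom{r+s-2}{r-1}$ is odd [13, Chapter 12]. Hence $T_{\min}\le m+2q-2$, and $T_{\min}=3d-2$ when $m=q=d=2^k+1$. For the $32\times32$ images of [2], 94 chosen predictors suffice in place of 1024. The minimum is irregular: octonion multiplication gives $T_{\min}=16$ for $(m,q)=(9,8)$, while $T_{\min}=25$ for $(9,9)$.

We turn to Gaussian designs. Unit-norm matrices of rank at most two form a semialgebraic set of dimension $2N-5$. The designs that annihilate one of them have dimension at most $2N-5+T(mq-1)$. So almost every design is identifying when $T\ge2N-4$, as in [4, 19].

The function $\Psi(\rho)=(1+\rho)^{1+\rho}/\rho^\rho$ increases from $1$ to $\infty$. Let $\rho_*$ solve $\Psi(\rho_*)=2$. Direct evaluation gives $0.29<\rho_*<0.295$.

**Theorem 2.4.** Let the entries of $X_1,\dots,X_T$ be independent $\mathcal N(0,1)$. Let $m,q\to\infty$ with $q/m\to\rho\in(0,\infty)$.

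(a) Suppose $\rho>\rho_*$ and $T\le2N-5$. With probability tending to one, $\ker\mathcal X$ contains a rank-two element of $\mathcal K^\circ$. In particular, the design is not identifying.

(b) Suppose $\rho<\rho_*$. There are $\epsilon,c>0$, depending only on $\rho$, such that if $T\ge(2-\epsilon)N$, then with probability tending to one,
$$|\mathcal X(H)|\ge c\sqrt N\,\|H\|_F\qquad\text{for all }H\in\mathcal K.$$
In particular, the design is identifying.

**Remark 2.5.** Apply (a) after transposing if necessary. It shows that, for every $\rho\in(0,\infty)$, Gaussian measurements need exactly $2N-4$ observations to determine all real rank-one matrices with probability tending to one. The saving in (b) is therefore unavailable for unrestricted rank-one matrices.

The value $\rho_*$ has a heuristic explanation. At $T=2N-5$, the kernel contains about $\Psi(\rho)^m$ rank-two directions. The column space of each meets the positive orthant with probability about $2^{-m}$.

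## 3 Analysis at the sample level

For a fixed design and $\sigma>0$, define the minimax risk in (1) by
$$\mathcal R(X)=\inf_{\hat B}\ \sup_{(A,B)\in\Theta}\mathbb E\|\hat B-B\|_F^2.$$

**Theorem 3.1.** The following hold with probability tending to one over the design.

1. In the setting of Theorem 2.4(a), $\mathcal R(X)=\infty$ for every $\sigma>0$. This remains true if $A$ and $B$ are restricted to have full rank.
2. In the setting of Theorem 2.4(b), $\mathcal R(X)\le C(\rho)\,\sigma^2mp$.

The ORT assumption of [2] is $\sum_t\operatorname{vec}(X_t)\operatorname{vec}(X_t)^\top=TI_{mq}$. It fixes the total energy $\sum_t\|X_t\|_F^2$ at $Tmq$.

**Theorem 3.2.**

1. Under ORT, $\mathcal R(X)=m\sigma^2pq/(nT)$.
2. Let $T\ge T_{\min}$. The infimum of $\mathcal R(X)$ over designs with $\sum_t\|X_t\|_F^2\le Tmq$ is $\sigma^2pq/(nT)$. It is unchanged if only identifying designs are allowed.

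The deterioration in $m$ observed in [2] for $\hat B$ thus cannot be removed by changing the estimator, but it can be removed by changing the design.

### Conclusion

The $mq$ observations used in [2] for uniform recovery can be reduced to $q+(m-1)\#q$, and no further. Large Gaussian designs benefit from non-negativity below the aspect ratio $\rho_*$ and do not benefit above it. We have not determined the exact Gaussian sample size for $\rho\le\rho_*$.

## A On the Scope of the Assumptions

**Uniformity.** Our lower bounds concern one non-adaptive design that must work for all parameters, as in [2, Proposition 2.2]. Recovering almost every parameter is an easier problem; see [11]. Our colliding pairs have rank one. By Theorem 3.1, excluding them does not make the minimax risk finite.

**Positive entry sum.** The bound on $\hat A$ in [2] also assumes that the entries of $B^*$ have positive sum. Under that restriction, the $m+q-1$ chosen predictors $\mathbf 1e_l^\top$ ($l\le q$) and $e_k\mathbf 1^\top$ ($k<m$) suffice, so the lower bound of Theorem 2.2 does not apply. The Gaussian lower bound does survive. Its proof produces $H=av^\top+ub^\top$ with $\langle b,\mathbf 1\rangle\ne0$. After a common sign change, the colliding $B,B'$ constructed in Lemma 2.1 then both have positive sum.

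**Computation.** We make no claim of computational efficiency for the estimator in Theorem 3.1.

## B Proofs

### B.1 Proofs of Section 2

**Proof of Lemma 2.1.** (i) If two pairs have the same responses, each $a_ib_j^\top-a_i'b_j'^\top$ lies in $\ker\mathcal X\cap\mathcal K$ and so vanishes. Summing its rows gives $b_j=b_j'$. A nonzero column $b_j$ then gives $a_i=a_i'$ for all $i$.

(ii) Write $H=av^\top+ub^\top$ with $a$ strictly positive. Rescale $a$, subtract a multiple of $a$ from $u$, and adjust $v$, so that $\langle a,\mathbf 1\rangle=1$ and $\langle u,\mathbf 1\rangle=0$. We may assume $b\ne0$, since otherwise we can replace $(u,b)$ by $(0,v)$. For small $\eta>0$,
$$\eta H=(a+\eta u)b^\top-a(b-\eta v)^\top.$$
Hence
$$(\mathbf 1a^\top,\ (b-\eta v)\mathbf 1^\top)\quad\text{and}\quad(\mathbf 1(a+\eta u)^\top,\ b\mathbf 1^\top)$$
are distinct elements of $\Theta$ with the same responses. If $H$ has rank two, then $v\ne0$. ∎

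**Proof of Theorem 2.2.** Suppose the design is identifying. For $u\perp\mathbf 1$, Lemma 2.1(ii) shows that $\mathcal X(\mathbf 1v^\top+ub^\top)=0$ forces $v=0$ and $ub^\top=0$. Thus $F=\{\mathcal X(\mathbf 1v^\top):v\in\mathbb R^q\}$ has dimension $q$, and
$$\mathbf 1^\perp\times\mathbb R^q\to\mathbb R^T/F,\qquad(u,b)\mapsto\mathcal X(ub^\top)\bmod F$$
is nonsingular. Therefore $T-q\ge(m-1)\#q$.

Conversely, let $f:\mathbf 1^\perp\times\mathbb R^q\to\mathbb R^{T-q}$ be nonsingular, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Define the design by
$$X_l=\mathbf 1e_l^\top\quad(l\le q),\qquad a^\top X_{q+t}\,b=f_t(\Pi a,b)\quad(t\le T-q).\tag{2}$$
Since $[AX_lB]_{ij}=B_{lj}$, the first $q$ responses give $B$. Choose $j$ with $b_j\neq0$. The other responses give $f(\Pi a_i,b_j)$, and the linear map $f(\cdot,b_j)$ is injective. This determines $a_i=\mathbf 1/m+\Pi a_i$. ∎

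**Proof of Theorem 2.4(a).** It suffices to take $T=2N-5$. Let $\mathbb P_0$ be the law of the design. Let $\mathcal F$ be the event that $\ker\mathcal X$ contains a rank-two matrix $av^\top+ub^\top$ with $a$ strictly positive and $\langle b,\mathbf 1\rangle\ne0$. We construct a law under which $\mathcal F$ is likely, and then transfer this to $\mathbb P_0$. Constants may depend on $\rho$.

*Step 1: A planted law.* Draw $a$ uniformly from the non-negative unit vectors of $\mathbb R^m$, and then $u$ uniformly from the unit vectors of $a^\perp$. Put $U=[a,u]$. Independently, draw $V=[v,b]\in\mathbb R^{q\times2}$ uniformly among matrices with orthonormal columns. Call the joint law $\mu_0$, and put $H=UV^\top/\sqrt2$, so that $\|H\|_F=1$.

Let $\iota=\mathbf 1/\sqrt m$. By the law of large numbers, $U^\top\iota\to(\sqrt{2/\pi},0)$ in probability. Let $\mu$ be $\mu_0$ conditioned on $|U^\top\iota|^2\le2/3$. This event has probability tending to one.

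Set $h=e^{-\sqrt N}$. Under $\mathbb P_1$, draw $H$ from $\mu$, and then draw the $\operatorname{vec}(X_t)$ independently from
$$\mathcal N\big(0,\ I-(1-h^2)\operatorname{vec}(H)\operatorname{vec}(H)^\top\big).$$

*Step 2: $\mathbb P_1(\mathcal F)\to1$.* Consider perturbations $\delta=(\delta_U,\delta_V)$ with $U^\top\delta_U=0$ and $\langle V,\delta_V\rangle=0$. They form a space of dimension $2(m-2)+2q-1=T$. The map $\delta\mapsto\delta_UV^\top+U\delta_V^\top$ is an isometry from this space into $H^\perp$. Given $(U,V)$, its composition $J$ with $\mathcal X$ is therefore a standard Gaussian $T\times T$ matrix.

Such a matrix satisfies $\mathbb P(\|J^{-1}\|_{\rm op}\ge x)\le2.35\sqrt T/x$ [12]. Hence, with probability tending to one,
$$\|J^{-1}\|_{\rm op}\le N,\qquad|\mathcal X(UV^\top)|\le Nh,\qquad\sum_t\|X_t\|_F^2\le N^4.$$
With probability tending to one we also have $\min_ka_k\ge N^{-2}$ and $|\langle b,\mathbf 1\rangle|\ge N^{-1}$.

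On these events, for large $N$, the continuous map
$$\delta\mapsto-J^{-1}\big(\mathcal X(UV^\top)+\mathcal X(\delta_U\delta_V^\top)\big)$$
sends the ball of radius $2N^2h$ into itself, because $N(Nh+4N^6h^2)\le2N^2h$. Brouwer's theorem gives a fixed point, at which $\mathcal X((U+\delta_U)(V+\delta_V)^\top)=0$. Since $2N^2h$ is smaller than every negative power of $N$, this matrix has the properties required by $\mathcal F$.

*Step 3: The likelihood ratio is asymptotically a function of the column sums.* For $|\beta|<1$, let $\ell_\beta$ be the density of $\mathcal N(0,I-\beta\beta^\top)^{\otimes T}$ with respect to the standard Gaussian law. Gaussian integration gives
$$\mathbb E_0[\ell_\beta\ell_{\beta'}]=(1-\langle\beta,\beta'\rangle^2)^{-T/2}.\tag{3}$$
Let $L=d\mathbb P_1/d\mathbb P_0$. Since $d\mu/d\mu_0\le1+o(1)$, identity (3) and Proposition C.3 give
$$\limsup\mathbb E_0L^2\le\Gamma:=\Big(1-\frac{2(1+\rho)}{\pi^2\rho}\Big)^{-1/2}.$$
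This is finite, because $\rho/(1+\rho)>2/9>2/\pi^2$.

Let $Z\in\mathbb R^{T\times q}$ have rows $\iota^\top X_t$. Its likelihood ratio is
$$\bar L(Z)=\mathbb E_0[L\mid Z]=\mathbb E_\mu\,\ell_\beta(Z),\qquad\beta=\sqrt{1-h^2}\,H^\top\iota.$$
The law of $\beta$ is rotation invariant, and $|\beta|^2\le1/3$. For two independent copies,
$$\sqrt q\,\langle\beta,\beta'\rangle=\tfrac{1-h^2}{2}\,(U^\top\iota)^\top(\sqrt q\,V^\top V')(U'^\top\iota)$$
converges in law to $g/\pi$, where $g\sim\mathcal N(0,1)$. By (3) and Fatou's lemma,
$$\liminf\mathbb E_0\bar L^2\ge\mathbb E\exp\Big(\frac{(1+\rho)g^2}{\pi^2\rho}\Big)=\Gamma.$$
Consequently,
$$\mathbb E_0(L-\bar L)^2=\mathbb E_0L^2-\mathbb E_0\bar L^2\to0.\tag{4}$$

*Step 4: $\bar L$ is bounded away from zero in probability.* We have
$$\ell_\beta(Z)=(1-|\beta|^2)^{-T/2}\exp\Big(-\frac{|Z\beta|^2}{2(1-|\beta|^2)}\Big).$$
Define
$$G(Z)=\frac1{\bar L(Z)}\,\mathbb E_\mu\Big[\ell_\beta(Z)\frac{\beta\beta^\top}{1-|\beta|^2}\Big].$$
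This matrix is positive semidefinite, with trace at most $1/2$. Jensen's inequality gives, for every $\Xi\in\mathbb R^{T\times q}$,
$$\log\bar L(Z+\Xi)\ge\log\bar L(Z)-\|Z\|_{\rm op}\|G(Z)\|_F\|\Xi\|_F-\tfrac14\|\Xi\|_F^2.\tag{5}$$

Let $\upsilon$ be a coordinate of a uniform unit vector in $\mathbb R^q$. By (3) and the inequality $1-\upsilon^2/9\ge(1-\upsilon^2)^{1/9}$,
$$\begin{aligned}\mathbb E_0\big[\bar L^2\|G\|_F^2\big]&\le\mathbb E\big[\upsilon^2(1-\upsilon^2)^{-N/9}\big]\\&\le C\sqrt q\int_{-1}^1t^2(1-t^2)^{\frac{q-3}2-\frac N9}\,dt\le\frac{C'}q.\end{aligned}$$
The last step uses $\lim q/N>2/9$.

The Paley–Zygmund inequality gives $\mathbb P_0(\bar L\ge1/2)\ge1/(4\Gamma)-o(1)$. Also, $\|Z\|_{\rm op}\le3\sqrt N$ with probability tending to one. By Markov's inequality, for a large constant $K$ and all large $N$, the set
$$\mathcal Z=\{\bar L\ge1/2,\ \|G\|_F^2\le K/q,\ \|Z\|_{\rm op}\le3\sqrt N\}$$
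has probability at least $1/(8\Gamma)$.

Fix $\eta>0$. By Gaussian concentration, there is $t$, independent of $N$, such that $Z$ lies within Frobenius distance $t$ of $\mathcal Z$ with probability at least $1-\eta$. On that event, (5) gives $\bar L\ge2\tau$ for some $\tau>0$ independent of $N$.

*Step 5: Transfer.* By (4), $\mathbb P_0(L<\tau)\le\eta+o(1)$. Step 2 now gives
$$\mathbb P_0(\mathcal F^c)\le\mathbb P_0(L<\tau)+\mathbb P_1(\mathcal F^c)/\tau\le\eta+o(1).$$
Since $\eta$ is arbitrary, $\mathbb P_0(\mathcal F)\to1$. ∎

**Proof of Theorem 2.4(b).** We show that one approximate solution forces a volume of approximate solutions far above its expectation.

Fix a small $\eta>0$, put $D=2N$, and let $N$ be large given $\eta$. Here $C$ denotes absolute constants. Additional observations only increase $|\mathcal X(H)|$, so we may take $T=\lceil(1-\eta^2)D\rceil$.

For $\omega=(U,V)\in\mathbb R^{m\times2}\times\mathbb R^{q\times2}=\mathbb R^D$, set
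$$H(\omega)=UV^\top,\qquad J_\omega\delta=\mathcal X(\delta_UV^\top+U\delta_V^\top).$$
Let $\mathcal S$ be the set where $U=[a,u]$ has orthonormal columns, $a\ge0$ and $\|V\|_F^2=2$. By Gram–Schmidt, $H(\mathcal S)$ consists of all elements of $\mathcal K$ with norm $\sqrt2$.

A union bound over $1/6$-nets of three unit spheres shows that, with probability tending to one, $|\mathcal X(xy^\top)|\le C\sqrt D|x||y|$ for all $x,y$. On this event,
$$\|J_\omega\|_{\rm op}\le C\sqrt D|\omega|,\qquad|\mathcal X(H(\omega))|\le C\sqrt D|\omega|^2\qquad(\omega\in\mathbb R^D).\tag{6}$$

*Step 1: A uniform determinant bound.* Let $F_\omega=\log\det(\eta^2I_D+J_\omega^\top J_\omega/D)$. For fixed $\omega\in\mathcal S$, the rows of $J_\omega$ are independent centered Gaussian vectors. Their covariance $\Sigma$ has trace $m\|V\|_F^2+q\|U\|_F^2=D$.

A principal minor of $J_\omega^\top J_\omega$ of order $k$ has expectation $T(T-1)\cdots(T-k+1)$ times the corresponding minor of $\Sigma$. By Maclaurin's inequality, these minors of $\Sigma$ sum to at most $\binom Dk$. Using $T\le D$ and writing $j=D-k$,
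$$\mathbb Ee^{F_\omega}\le\frac{D!}{D^D}\sum_j\binom Dj\frac{(\eta^2D)^j}{j!}\le\frac{D!}{D^D}\sum_j\frac{(\eta D)^{2j}}{(j!)^2}\le\frac{D!}{D^D}e^{2\eta D}.$$
Thus $\mathbb EF_\omega\le-D+3\eta D$.

The gradient of $F_\omega$ in $J$ is $2J(\eta^2DI+J^\top J)^{-1}$, whose Frobenius norm is at most $1/\eta$. The map from the design to $J_\omega$ is $\sqrt3$-Lipschitz. Gaussian concentration gives
$$\mathbb P(F_\omega>-D+4\eta D)\le e^{-\eta^4D^2/6}.$$
A $1/D$-net of $\mathcal S$ needs at most $(CD)^D$ points. Under (6), moving $\omega$ by $1/D$ changes $F_\omega$ by at most $C/\eta$. Hence, with probability tending to one,
$$F_\omega\le-D+5\eta D\qquad\text{for all }\omega\in\mathcal S.\tag{7}$$

*Step 2: One approximate solution gives many.* Assume (6) and (7), and suppose that
$$|\mathcal X(H(\omega))|\le\eta^4\sqrt D\quad\text{for some }\omega\in\mathcal S.\tag{8}$$
Put $r=\eta^3$. The ellipsoid $\{\delta:\eta^2|\delta|^2+|J_\omega\delta|^2/D\le r^2\}$ has volume
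$$\frac{(\pi r^2)^N}{N!}e^{-F_\omega/2}\ge\Big(\frac{\pi e^2r^2}N\Big)^Ne^{-C\eta N}.\tag{9}$$
Its points satisfy $|\delta|\le\eta^2$. Let $\Omega$ be the closed $\eta^2$-neighborhood of $\mathcal S$. By (6) and (8), the translate of the ellipsoid by $\omega$ lies in
$$\Omega_X=\{\omega'\in\Omega:\ |\mathcal X(H(\omega'))|\le(1+C\eta)r\sqrt D\}.$$

*Step 3: The expected volume of $\Omega_X$.* A ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$. On $\Omega$, we have $|a|,|u|\le1+\eta^2$ and $\|V\|_F\le\sqrt2+\eta^2$. The negative part of $a$ satisfies $|a_-|\le\eta^2$. The possible $a$ therefore have volume at most
$$e^{\frac m2((1+\eta^2)^2+\eta^2)}\Big(\int_{\mathbb R}e^{-\frac m2(x^2+x_-^2/\eta^2)}dx\Big)^m\le2^{-m}\Big(\frac{2\pi e}m\Big)^{m/2}e^{C\eta m}.$$
It follows that
$$\operatorname{vol}\Omega\le2^{-m}\frac{(2\pi e)^N}{m^mq^q}e^{C\eta N}.\tag{10}$$
For fixed $\omega'\in\Omega$, the coordinates of $\mathcal X(H(\omega'))$ are independent Gaussians of variance at least $2-C\eta$. Bounding their joint density by its maximum, and using $0\le N-T/2\le\eta^2N$,
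$$\mathbb P(\omega'\in\Omega_X)\le\Big(\frac{eDr^2}{2T}\Big)^{T/2}e^{C\eta N}\le\Big(\frac{er^2}2\Big)^Ne^{C'\eta N}.\tag{11}$$

By Markov's inequality and (9)–(11), the probability that (6), (7) and (8) all hold is at most
$$2^{-m}\frac{N^N}{m^mq^q}e^{C\eta N}=\Big(\frac{\Psi(q/m)}2\Big)^me^{C\eta N}.$$
Since $\Psi(\rho)<2$, this tends to zero for small enough $\eta=\eta(\rho)$. The claim follows with $\epsilon=2\eta^2$ and $c=\eta^4$. ∎

### B.2 Proofs of Section 3

**Proof of Theorem 3.1.** For the first part, Theorem 2.4(a) and Lemma 2.1 give colliding pairs with $B\ne B'$. For every $\lambda>0$, the pairs $(A,\lambda B)$ and $(A',\lambda B')$ induce the same law. Hence $\mathcal R(X)\ge\lambda^2\|B-B'\|_F^2/4$, which is unbounded in $\lambda$.

Full-rank pairs are dense in $\Theta$, and the law of the data is continuous in total variation. Le Cam's two-point bound, applied to nearby full-rank pairs, gives the restricted statement.

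For the second part, keep only $\lceil(2-\epsilon)N\rceil\le2N$ observations. Let $\hat C_{ij}$ be a least squares fit to $([Y_t]_{ij})_t$ over the closed cone $\{ab^\top:a\ge0,\ \langle a,\mathbf 1\rangle=1\}$. It exists by Theorem 2.4(b). The error $\hat C_{ij}-a_ib_j^\top$ lies in $\mathcal K$, and its image under $\mathcal X$ has norm at most $2|([E_t]_{ij})_t|$. Therefore
$$\mathbb E\|\hat C_{ij}-a_ib_j^\top\|_F^2\le8\sigma^2/c^2.$$
As in [2], set $\hat b_j=n^{-1}\sum_i\hat C_{ij}^\top\mathbf 1$. Then $\mathbb E|\hat b_j-b_j|^2\le8m\sigma^2/c^2$, and we sum over $j$. ∎

**Proof of Theorem 3.2.** Fix $A=\mathbf 1\mathbf 1^\top/m$. Each column of $B$ then follows a Gaussian linear model with information matrix
$$\mathcal I=\frac n{m\sigma^2}\sum_tX_t^\top\iota\iota^\top X_t,\qquad\iota=\mathbf 1/\sqrt m.$$
Gaussian priors of growing variance give $\mathcal R(X)\ge p\operatorname{Tr}(\mathcal I^{-1})$, read as $\infty$ if $\mathcal I$ is singular.

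Under ORT, $\mathcal I=nTI_q/(m\sigma^2)$. The estimator of [2] attains this bound, since it is unbiased with entrywise variance $m\sigma^2/(nT)$ [2, proof of Theorem 3.3].

Under the energy constraint, $\operatorname{Tr}\mathcal I\le nTq/\sigma^2$. Hence $\mathcal R(X)\ge pq^2/\operatorname{Tr}\mathcal I\ge\sigma^2pq/(nT)$.

Conversely, fix $\gamma\in(0,1)$. Multiply the first $q$ predictors in (2) by $\sqrt{\gamma T}$, and rescale the others to have total energy $(1-\gamma)Tmq$. The design remains identifying. The estimator
$$[\hat B]_{lj}=\frac1{n\sqrt{\gamma T}}\sum_i[Y_l]_{ij}$$
has risk $\sigma^2pq/(\gamma nT)$. Let $\gamma\to1$. ∎

## C Tails of the Overlap with a Non-negative Factor

This appendix proves the second moment estimate used for Theorem 2.4(a). For $0\le x<1$, define
$$\phi(x)=\inf_{0\le r<1}\frac{(1+\frac2\pi\arcsin r)(1-rx)}{\sqrt{1-r^2}}.$$
This function is nonincreasing. The choices $r=0$, $r=1/5$ and $r=x$ give, with $s=1-x^2$,
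$$\phi(x)\le\min\big\{1,\ \ 1.152\,(1-x/5),\ \ 2\sqrt s\,(1-\sqrt s/\pi)\big\}.\tag{12}$$
The last bound uses $\arccos x\ge\sqrt s$.

**Lemma C.1.** Let $a,a'$ be independent uniform non-negative unit vectors in $\mathbb R^m$, and let $\xi=\langle a,a'\rangle$. Then $\mathbb P(\phi(\xi)\le t)\le Ct^{m-1}$ for all $t>0$, with $C$ absolute.

**Proof.** Write $a=g/|g|$ and $a'=g'/|g'|$, where the coordinates are independent half-normal variables. Fix $x,r\in[0,1)$ and put $\lambda=r/(1-rx)$. The bivariate Gaussian orthant formula gives
$$\mathbb E\exp\Big(\lambda\langle g,g'\rangle-\frac{\lambda x}2(|g|^2+|g'|^2)\Big)=\Big[\frac{(1+\frac2\pi\arcsin r)(1-rx)}{\sqrt{1-r^2}}\Big]^m.$$
Put $\delta=\sqrt{1-x}$. Since $\lambda x\le\delta^{-2}$, the exponent is at least $-(|g|-|g'|)^2/(2\delta^2)$ on $\{\xi\ge x\}$.

The two norms are independent of $\xi$ and have variance at most one. Each lies in a fixed interval of length 4 with probability at least $3/4$. Cut this interval into at most $5/\delta$ pieces of length at most $\delta$. By Cauchy–Schwarz, both norms fall in the same piece with probability at least $\delta/10$.

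Optimizing over $r$ and using $\phi(x)\le3\delta$, we get
$$\mathbb P(\xi\ge x)\le10\sqrt e\,\phi(x)^m/\delta\le C\phi(x)^{m-1}.$$
The claim follows because $\phi$ is nonincreasing. ∎

Put $\alpha_*=\rho_*/(1+\rho_*)\in(2/9,1/4)$. The concave function $2z^{\rho_*}(1-z)$ attains its maximum $2/\Psi(\rho_*)=1$ at $\alpha_*$. Define
$$\kappa(z)=\begin{cases}1,&0\le z\le\alpha_*,\\2z^{\rho_*}(1-z),&\alpha_*\le z\le1.\end{cases}$$
Then $\kappa$ is concave and nonincreasing, and $\kappa(z)\le2(1-z)$. Since $0.32^{0.295}>5/7$, we also have $\kappa(0.32)>34/35>0.9714$.

**Lemma C.2.** If $0\le x<1$ and $s=1-x^2\le w\le1$, then
$$\phi(x)\sqrt w\le\kappa\Big(1-\frac{s+w}2\Big).$$

**Proof.** Put $z=1-(s+w)/2$, so that $z\in[x^2/2,x^2]$ and $w=1+x^2-2z$.

*Step 1: For fixed $x\le0.8$, the ratio $\kappa(z)/\sqrt w$ is smallest at $w=1$.* We show that it increases with $z$. This is clear for $z<\alpha_*$. For $z>\alpha_*$, its logarithmic derivative is
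$$\frac{\rho_*}z-\frac{x^2-z}{(1-z)w}.$$
As $\rho_*>1/4$, it suffices that $(1-z)(1+x^2-2z)-4z(x^2-z)\ge0$. This expression is affine in $x^2$. At $x^2=z$ it equals $(1-z)^2$. At $x^2=0.64$ it equals $6z^2-6.2z+1.64$, whose discriminant is negative.

*Step 2: The case $x\le0.8$.* By Step 1 we need $\phi(x)\le\kappa(x^2/2)$. For $x\le2/3$, the right side equals 1. On $[2/3,0.8]$ it is concave. It dominates $1.152(1-x/5)$ at both endpoints, where that line takes the values $0.9984$ and $0.96768$. Now apply (12).

*Step 3: The case $x\ge0.8$.* By (12), it suffices to prove
$$2\sqrt{sw}\,(1-\sqrt s/\pi)\le\kappa\Big(1-\frac{s+w}2\Big)\qquad(0<s\le0.36,\ s\le w\le1).\tag{13}$$
For $w=1$, the left side is at most $0.6+1.031s$, because $2\sqrt s\le0.6+s/0.6$. The right side is concave in $s$. It dominates this line at both endpoints, since $\kappa(1/2)>0.6$ and $\kappa(0.32)>0.97116$. So (13) holds for $w=1$. By Step 1, it also holds for $s=0.36$.

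Throughout this region $z\ge0.32>\alpha_*$. On a ray $w=\lambda s$ with $\lambda\ge1$, inequality (13) therefore reads
$$\Big(1-\frac{(1+\lambda)s}2\Big)^{\rho_*}-\frac{2\sqrt\lambda}{1+\lambda}\Big(1-\frac{\sqrt s}\pi\Big)\ge0.$$
The left side is concave in $s$ and non-negative at $s=0$. By the two cases just treated, it is non-negative at the other endpoint, $s=\min(0.36,1/\lambda)$. ∎

**Proposition C.3.** Let $m,q\to\infty$ with $q/m\to\rho\in(\rho_*,\infty)$, and let $T=2N-5$ and $h=e^{-\sqrt N}$. Draw $H,H'$ independently from $\mu_0$, and put
$$R=\langle H,H'\rangle,\qquad\Lambda=\big(1-(1-h^2)^2R^2\big)^{-T/2}.$$
Then $\mathbb E\Lambda\to\Gamma$.

**Proof.** Put $P=U^\top U'$ and $Q=V^\top V'$, so that $R=\langle P,Q\rangle/2$. The matrix $P$ tends to $\operatorname{diag}(2/\pi,0)$ in probability, and $\sqrt q\,Q$ tends in law to a standard Gaussian matrix. Hence $\Lambda$ tends in law to $\exp((1+\rho)g^2/(\pi^2\rho))$, whose mean is $\Gamma$. It remains to prove uniform integrability.

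Set $z=\|P\|_F^2/2$ and $y=\|Q\|_F^2/2$. Almost surely both lie in $[0,1)$, and $R^2\le zy$.

*Step 1: Independent factors.* The Gram determinant of $a,a',u,u'$ is $\det(I-P^\top P)$. Gram–Schmidt in this order gives
$$\det(I-P^\top P)=sW,\qquad s=1-\xi^2,\quad\xi=\langle a,a'\rangle.$$
Here $W$ is the product of a $\mathrm{Beta}(\frac{m-2}2,\frac12)$ and a $\mathrm{Beta}(\frac{m-3}2,1)$ variable, independent of each other and of $\xi$. Likewise, $\Delta=\det(I-Q^\top Q)$ is a product of independent $\mathrm{Beta}(\frac{q-1}2,\frac12)$, $\mathrm{Beta}(\frac{q-2}2,\frac12)$ and $\mathrm{Beta}(\frac{q-3}2,1)$ variables.

For $l\le1$, the law $\mathrm{Beta}(k,l)$ stochastically dominates $\mathrm{Beta}(k,1)$, so it gives mass at most $t^k$ to $[0,t]$. Define $S\ge0$ by
$$e^{-S}=\phi(\xi)^m\,W^{m/2}\,\Delta^{q/2},$$
and put $d=\min(m,q)$. By Lemma C.1, $e^{-S}$ is a product of six independent variables $\zeta\in[0,1]$, each with $\mathbb P(\zeta\le t)\le Ct^{1-3/d}$. Integrating these tails,
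$$\mathbb Ee^{\theta S}\le\Big(\frac C{1-3/d-\theta}\Big)^6\qquad(0\le\theta<1-3/d).\tag{14}$$

*Step 2: $e^{-S}\le\kappa(z)^m(1-y)^q$.* The arithmetic–geometric mean inequality gives $\sqrt\Delta\le1-y$. We claim that $\phi(\xi)\sqrt W\le\kappa(z)$.

The eigenvalues $s_1\le s_2$ of $I-P^\top P$ satisfy $s_1\le s$, $s_1s_2=sW$ and $z=1-(s_1+s_2)/2$. If $W\ge s$, then $s_1+s_2\ge s+W$, and the claim follows from Lemma C.2. If $W<s$, then concavity, $\kappa(1)=0$ and Lemma C.2 with $w=s$ give
$$\kappa(z)\ge\kappa(1-\sqrt{sW})\ge\sqrt{W/s}\;\kappa(1-s)\ge\sqrt W\,\phi(\xi).$$

*Step 3: The role of $\rho_*$.* Put $\nu=(1-z)/(1-zy)$. For $\lambda>0$, define
$$f_\lambda=\frac{\kappa(z)(1-y)^\lambda}{(1-zy)^{1+\lambda}}=\frac{\kappa(z)}{1-zy}(1-y\nu)^\lambda.$$
If $z\ge\alpha_*$, then $f_{\rho_*}=2\nu(1-\nu)^{\rho_*}\le2/\Psi(\rho_*)=1$. For $z\le\alpha_*$, the quantity $f_{\rho_*}$ is nondecreasing in $z$. So $f_{\rho_*}\le1$ always.

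Choose $c\in(0,1/2]$ such that $q/m\ge\rho_*+4c$ for large $N$. If $\nu\le1/4$, then $f_{q/m}\le2\nu\le1/2\le e^{-cy}$. Otherwise, $f_{q/m}\le(1-y/4)^{4c}\le e^{-cy}$. Together with Step 2 and $R^2\le zy\le y$, this yields
$$S\ge-N\log(1-R^2)+cmR^2.\tag{15}$$

*Step 4: Uniform integrability.* Note that $\Lambda\le\max(1-R^2,h^2)^{-N}$.

On $\{R^2\le1/2\}$ we have $-\log(1-R^2)\le2R^2$. Thus (15) gives $S\ge(1+c')\log\Lambda$ for a constant $c'>0$. By (14), the expectation of $\Lambda^{1+c'/2}$ over this event is bounded.

On $\{R^2>1/2\}$, take $\theta=1-4/d$. By (15),
$$\Lambda=\Lambda^{1-\theta}\Lambda^\theta\le h^{-8N/d}\,e^{\theta S}e^{-\theta cm/2}.$$
By (14), the expectation of $\Lambda$ over this event is at most $e^{C\sqrt N}(Cd)^6e^{-\theta cm/2}$, which tends to zero. ∎
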